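# Globally Convergent Homotopies for Discrete-Time Optimal Control Can Miss Every Local Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probability-one homotopies solve a nonconvex optimal control problem by tracking a zero curve along which the obstacles grow. Esterhuizen, Flaßkamp, Hoffmann and Worthmann give conditions under which this curve reaches the original problem for almost all start parameters, and they describe its end point as a local solution. We show that the end point may fail to be a local solution for *all* start parameters. We construct a one-step problem for the single integrator in $\mathbb R^4$, with a quadratic cost, a fixed control bound and one smooth growing obstacle. It satisfies all of their assumptions, yet its zero curve can end only at one strict saddle point, whatever the initial guess and the auxiliary parameters. We also determine which end points the growth of an obstacle can enforce. Consider a strongly convex cost in dimension at least three, a ball as control set, and an obstacle component that contains the unconstrained minimiser. A nondegenerate KKT point on the boundary of this component, inside the ball, can be made the end point for almost all parameters in a prescribed compact set if and only if its Morse index is even.

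**Key words.** homotopy methods, optimal control, nonlinear programming, path planning, saddle points

**MSC codes.** 49M99, 65H20, 90C26, 90C31, 93C55

## 1. Introduction

Obstacles make optimal path planning nonconvex. A popular remedy is to remove them, solve the remaining easy problem, and let them grow back as a parameter $\lambda$ moves from $0$ to $1$, see for example [3]. Esterhuizen, Flaßkamp, Hoffmann and Worthmann [6] gave this procedure a convergence theory, building on Chow, Mallet-Paret and Yorke [5] and on Watson [13]. Their homotopy depends on an initial guess $u^0$ and two auxiliary vectors $b$ and $c$. Under their assumptions, its zero curve reaches $\lambda=1$ for almost every $a=(u^0,b,c)$.

The main results of that paper [6, Props. 3.3 and 4.1] call the point reached a local solution. What the proofs establish is the Karush–Kuhn–Tucker (KKT) conditions. One might expect the difference to be harmless. Gradient descent avoids strict saddles from almost every start [10], and an unlucky run of the homotopy could be repeated with another $a$. We show that neither expectation is justified.

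Our contributions are the following.

- **Nonlinear programs (Proposition 3.2).** It is classical that a nondegenerate end point has even Morse index. We prove that there is no other restriction, for a strongly convex cost in dimension at least three and KKT points on the obstacle component that covers the unconstrained minimiser, with the control bound inactive. Any such point of even index attracts almost all parameters in a given compact set, once the obstacle is grown suitably. The cost and the feasible set are left unchanged.
- **Optimal control (Proposition 4.2, the main result).** We remove the restriction to compact parameter sets in a specific problem. It has the dynamics, cost and control bound of the linear example in [6], with horizon one, dimension at least four, and a different obstacle. All assumptions of [6] hold. For *every* admissible $a$, the only possible end point is one fixed strict saddle, and for almost every $a$ the curve converges to it.

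Hence the conclusion of [6] has to be read as convergence to a KKT point. It cannot be strengthened even to the statement that *some* choice of parameters yields a local solution.

### 1.1. Outline

Section 2 recalls the homotopy and its basic properties. Section 3 shows how to route a curve of stationary points and proves the result on nonlinear programs. Section 4 contains the main result, Section 5 gives examples, and Section 6 concludes.

### 1.2. Related work on the end points of homotopies

The homotopy is due to Watson [13], whose theorems assert convergence to stationary points. It uses Mangasarian's reformulation of complementarity [11]. The behaviour of the Morse index along KKT curves was analysed by Kojima and Hirabayashi [9] and by Jongen, Jonker and Twilt [8], see also [7]. The parity statement in Lemma 2.4 belongs to this theory. The turning points in Lemma 3.1 are the birth–death points of Cerf [4].

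It is also well known that a single continuation curve can miss solutions that lie on other components of the zero set [1]. Conditions that exclude singular points along a continuation path are given in [2]. For a different method, projected gradient descent, convergence to a strict saddle with positive probability is shown in [12].

We know of no earlier example in which a probability-one KKT homotopy misses all local solutions over its whole, unbounded, parameter set. The difficulty is that $b$ and $c$ can delay the obstacle, reorder the constraints, or drive the curve far into the feasible set, while $u^0$ can pull it in any direction.

### Notation

Gradients are column vectors taken with respect to $u$ unless indicated otherwise, and $|\cdot|$ is the Euclidean norm. Smooth means $C^\infty$. Vectors are *positively independent* if no nontrivial nonnegative combination of them vanishes. Throughout, $\tau:=1-\lambda$.

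## 2. Preliminaries: The homotopy and its end points

Consider the parametrised program
$$
\mathrm{NLP}^\lambda:\qquad \min_{u\in\mathbb R^r} J(u)\quad\text{subject to}\quad G(\lambda,u)\le 0,
$$
with $G:[0,1]\times\mathbb R^r\to\mathbb R^s$. A parameter $a=(u^0,b,c)\in\mathbb R^r\times\mathbb R^s_{>0}\times\mathbb R^s_{>0}$ is *admissible* if $G(0,u^0)<b$. Put
$$
K(\mu,\sigma):=\mu^3+\sigma^3-|\sigma-\mu|^3,\qquad \sigma_i:=\tau b_i-G_i(\lambda,u).
$$
The homotopy of [6, 13] is
$$
\rho_a(\lambda,u,\mu):=\begin{pmatrix}\lambda\big[\nabla J(u)+\sum_i\mu_i\nabla G_i(\lambda,u)\big]+\tau(u-u^0)\\[2pt] \big(K(\mu_i,\sigma_i)-\tau c_i\big)_{i=1}^s\end{pmatrix}.
$$
Its zero set in $[0,1)\times\mathbb R^{r+s}$ is denoted by $\gamma_a$. The assumptions of [6] are as follows, with (A4) rewritten by Gordan's theorem.

- **(A1)** $J$ and $G$ are $C^3$.
- **(A2)** Each $G_i$ is convex in $u$ for all $\lambda$, or satisfies $G_i(0,\cdot)\le0$ on $\mathbb R^r$.
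- **(A3)** The sets $\{u:G(\lambda,u)\le\tau b\}$, $\lambda\in[0,1]$, are nonempty and have a bounded union.
- **(A4)** At each limit point of $\gamma_a$, the gradients $\nabla G_i$ with $\sigma_i=0$ are positively independent.
- **(A5)** A constraint qualification holds at each local solution of $\mathrm{NLP}^1$.
- **(A6)** The Jacobian of $\rho_a$ has full rank at the end point.

We assume (A1) from now on.

**Lemma 2.1.** *$K(\mu,\sigma)>0$ if and only if $\mu,\sigma>0$. In that case $\partial_\mu K>0$ and*
$$
\mu\sigma\max\{\mu,\sigma\}\le K(\mu,\sigma)\le3\mu\sigma\max\{\mu,\sigma\}.\tag{2.1}
$$

*Proof.* The function $K$ is symmetric, and for $\mu\le\sigma$ it equals $\mu(3\sigma^2-3\sigma\mu+2\mu^2)$. The bracket is nonnegative, and it lies in $[\sigma^2,3\sigma^2]$ if $0\le\mu\le\sigma$. Finally, $\partial_\mu K=3\mu^2+3(\sigma-\mu)|\sigma-\mu|$. ∎

Thus every zero with $0<\lambda<1$ satisfies
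$$
\nabla J(u)+\sum_i\mu_i\nabla G_i(\lambda,u)=\frac{\tau}{\lambda}(u^0-u),\qquad \mu_i,\sigma_i>0,\qquad \mu_i\sigma_i^2\le\tau c_i,\tag{2.2}
$$
and every limit of zeros with $\lambda\to1$ is a KKT pair of $\mathrm{NLP}^1$.

For admissible $a$ there is exactly one zero with $\lambda=0$. Let $\Gamma_a$ be the connected component of $\gamma_a$ that contains it. An *end point* is a limit point of $\Gamma_a$ with $\lambda=1$.

We call an admissible $a$ *regular* if the Jacobian of $\rho_a$ has full rank on $\gamma_a$. Almost every admissible $a$ is regular [5], [6, Prop. 3.3]. For regular $a$, the set $\Gamma_a$ is a one-dimensional manifold with exactly one boundary point. It is therefore a half-open arc, and it is closed in $[0,1)\times\mathbb R^{r+s}$.

**Definition 2.2.** A KKT point is *nondegenerate* if the active gradients are linearly independent, their multipliers are positive, and the Hessian of the Lagrangian is nonsingular on their orthogonal complement. Its *index* is the number of negative eigenvalues of this reduced Hessian. A nondegenerate KKT point of positive index is a *strict saddle*.

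A nondegenerate KKT point is a local solution exactly when its index is zero.

The next lemma is the convergence result of [6, 13]. We repeat the short argument to show that (A4) is needed only along $\Gamma_a$.

**Lemma 2.3.** *Let $a$ be regular, let (A2) and (A3) hold, and let (A4) hold at the limits of all convergent sequences $(\lambda^n,u^n)$ taken from $\Gamma_a$. Then $\Gamma_a$ is bounded and $\lambda\to1$ along it.*

*Proof.* By (A3), $u$ is bounded on $\Gamma_a$. Suppose that $(\lambda^n,u^n)\to(\hat\lambda,\hat u)$ and $|\mu^n|\to\infty$. By (2.1), each unbounded component of $\mu^n$ belongs to a constraint with $\sigma_i=0$ in the limit. If $\lambda^n\mu^n$ is unbounded, normalising the first block of $\rho_a$ contradicts (A4).

Otherwise $\hat\lambda=0$ and $u^0-\hat u=\sum_i y_i\nabla G_i(0,\hat u)$ with $y_i\ge0$. The sum runs over a nonempty set of constraints with $G_i(0,\hat u)=b_i$. These constraints are convex by (A2), so admissibility gives $\nabla G_i(0,\hat u)^\top(u^0-\hat u)<0$. Hence $|u^0-\hat u|^2\le0$, which contradicts $G_i(0,u^0)<b_i$.

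So $\Gamma_a$ is bounded. Being a closed half-open arc, it leaves every compact subset of $[0,1)\times\mathbb R^{r+s}$. ∎

**Lemma 2.4.** *Let $a$ be regular and let $\Gamma_a$ converge to a nondegenerate KKT point. Then (A6) holds, $\Gamma_a$ has finite length, and the index of the point is even.*

*Proof.* Let $\Delta:=\det\partial_{(u,\mu)}\rho_a$. At $\lambda=0$ the matrix is block triangular with positive diagonal, so $\Delta>0$.

At the end point, an inactive constraint has $\partial_\mu K>0=\partial_\sigma K$, and an active one has $\partial_\sigma K>0=\partial_\mu K$. Hence $\Delta$ is a positive multiple of
$$
\det\begin{pmatrix}W&Z\\-Z^\top&0\end{pmatrix},
$$
where $W$ is the Hessian of the Lagrangian and the columns of $Z$ are the active gradients. This determinant has the sign $(-1)^{\text{index}}$. In particular (A6) holds, and near its end $\Gamma_a$ is a $C^1$ graph over $\lambda$.

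The Jacobian of $\rho_a$, bordered by the unit tangent, is nonsingular along $\Gamma_a$. By Cramer's rule, $\dot\lambda/\Delta$ therefore has the same sign wherever $\Delta\ne0$. Since $\dot\lambda>0$ at both ends, $\Delta>0$ at the end point. ∎

The last lemma of this section is our tool for confining $\Gamma_a$. It does not require $a$ to be regular.

**Lemma 2.5.** *Let $V\subset\mathbb R^r$ be closed and $\lambda_1\in(0,1)$. Suppose that no zero has $\lambda=\lambda_1$ and $u\in V$, and that no zero has $\lambda\ge\lambda_1$ and $u\in\partial V$. Then no point of $\Gamma_a$ has $\lambda\ge\lambda_1$ and $u\in V$.*

*Proof.* The set of zeros with $\lambda\ge\lambda_1$ and $u\in V$ is closed in $\gamma_a$. It equals the set of zeros with $\lambda>\lambda_1$ and $u\in\operatorname{int}V$, so it is also open. It does not contain the starting point. ∎

## 3. Prescribing the end point: Nonlinear programs

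### 3.1. Routing a curve of Lagrange points

Let $P$ and $g$ be smooth functions on $\mathbb R^r$. A point $u$ with $\nabla P(u)\ne0$ is a *Lagrange point* of $(P,g)$ if $\nabla P(u)+\mu\nabla g(u)=0$ for some $\mu>0$. Put $W:=\nabla^2P+\mu\nabla^2g$. The point is *regular* if $\operatorname{rank}[W,\nabla P]=r$. It is *nondegenerate* if $W$ is nonsingular on $\nabla P^\perp$, and its *index* is then the index of this restriction. Nondegenerate points are regular.

Near a regular point, the Lagrange points form a smooth curve $u(t)$. Differentiating along it gives
$$
Wu'=\frac{\mu'}{\mu}\nabla P.\tag{3.1}
$$
At a nondegenerate point, (3.1) implies $\nabla P^\top u'\ne0$. There we orient the curve so that $P$ increases, and consequently $g$ decreases.

**Lemma 3.1.** *Let $r\ge3$, and let $\Omega\subset\mathbb R^r$ be open and connected, with $\nabla P\neq0$ on $\Omega$. Let $A_-$ and $A_+$ be disjoint compact arcs of nondegenerate Lagrange points of $(P,g)$ whose indices have equal parity. Suppose that the last point of $A_-$ and the first point of $A_+$ lie in $\Omega$. Then there is a smooth $\tilde g$ with the following properties.*

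1. *$\tilde g=g$ near $A_\pm$ and outside a compact subset of $\Omega$.*
2. *There is an embedded arc of regular Lagrange points of $(P,\tilde g)$ that consists of $A_-$, a piece in $\Omega$, and $A_+$.*
3. *If $g>0$ on $\Omega$, then $\tilde g>0$ on $\Omega$.*

*Proof.* We choose the connecting piece first, and then the value, gradient and Hessian of $\tilde g$ along it.

**Step 1: the arc.** Since $r\ge3$, the set $\Omega\setminus(A_-\cup A_+)$ is connected. Join $A_-$ to $A_+$ through this set by a smooth embedded unit-speed arc $u(t)$ that follows the Lagrange curve of $(P,g)$ near both of its ends. Write $n(t):=\nabla P(u(t))$ and $e(t):=u'(t)$.

After a small perturbation, $(P\circ u)'=n^\top e$ has only simple zeros $t_1<\dots<t_L$. The number $L$ is even, because $n^\top e>0$ at both ends. By inserting small zigzags we can make $L$ as large as we wish. We may therefore take $L\ge2$ and choose integers $i_0,\dots,i_L\in[0,r-1]$ with $|i_j-i_{j-1}|=1$, such that $i_0$ and $i_L$ are the indices of $A_-$ and $A_+$.

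**Step 2: values and gradients.** Near $t_j$, put $\mu(t):=1\pm(t-t_j)$, with signs to be chosen in Step 3. Define $\varphi$ there, up to the constant $\varphi(t_j)$, by
$$
\varphi'=-n^\top e/\mu.\tag{3.2}
$$
Near the two ends put $\varphi:=g\circ u$, so that (3.2) holds with the original multiplier.

The points $t_j$ are alternately minima and maxima of $\varphi$, beginning with a minimum. Choose $\varphi(t_j)$ below both end values at the minima, and above both at the maxima. If $g>0$ on $\Omega$, choose all these values positive. We can then interpolate $\varphi$ smoothly so that $\varphi'$ and $n^\top e$ have strictly opposite signs away from the $t_j$. Now (3.2) defines a smooth $\mu>0$ on the whole arc. Put $w:=-n/\mu$ and $q:=\mu'/\mu$.

**Step 3: Hessians.** We construct smooth symmetric matrices $W(t)$ with
$$
We=qn,\qquad \operatorname{rank}[W,n]=r.\tag{3.3}
$$
Near the ends we take the original matrices, which satisfy (3.3) by (3.1).

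Near $t_j$, the vectors $n$ and $e$ are independent. Put
$$
W:=q\big(en^\top+ne^\top-(n^\top e)\,ee^\top\big)+S,
$$
where $S(t)$ is symmetric, has kernel $\operatorname{span}\{n,e\}$, and has $i:=\min\{i_{j-1},i_j\}$ negative eigenvalues. This is possible because $i\le r-2$. Then $We=qn$. At $t_j$ we also have $Wn=q|n|^2e$ and $q=\pm1$, so $W$ is invertible near $t_j$.

Let $\hat e$ be the orthogonal projection of $e$ onto $n^\perp$. On $n^\perp=\operatorname{span}\{n,e\}^\perp\oplus\mathbb R\hat e$, the form $W$ is the direct sum of $S$ and the scalar
$$
\hat e^\top W\hat e=-q\,(n^\top e)\,|\hat e|^4.
$$
This scalar changes sign at $t_j$. So the index switches between $i$ and $i+1$, and the sign of $q(t_j)$ decides the direction. We choose that sign so that the index passes from $i_{j-1}$ to $i_j$.

On each remaining interval, $\mathbb R^r=n^\perp\oplus\mathbb Re$. There, a symmetric $W$ with $We=qn$ is determined by its restriction to $n^\perp$, and this restriction can be prescribed freely. It is already given near both ends of the interval, where it is nonsingular with the same index. Nonsingular symmetric matrices of a fixed index form a connected open set, so we can interpolate within that set. This gives (3.3) everywhere.

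**Step 4: extension.** Put $C:=(W-\nabla^2P)/\mu$. By (3.2) and (3.3), we have $\varphi'=w^\top e$ and $w'=Ce$. Define
$$
Q_t(x):=\varphi(t)+w(t)^\top(x-u(t))+\tfrac12(x-u(t))^\top C(t)(x-u(t)).
$$
The two identities give $\partial_tQ_t(x)=O(|x-u(t)|^2)$. Let $t(x)$ be the parameter of the point of the arc nearest to $x$, and put $g_1(x):=Q_{t(x)}(x)$. Then $g_1(x)-Q_t(x)=O(|x-u(t)|^3)$, so $g_1$ has value $\varphi$, gradient $w$ and Hessian $C$ along the arc. Near the ends of the arc these data are those of $g$.

Put $\tilde g:=(1-\chi)g+\chi g_1$. Here $\chi$ is a cutoff with values in $[0,1]$ that equals one near the part of the arc where the data differ from those of $g$. Its support is a thin compact neighbourhood of that part in $\Omega\setminus(A_-\cup A_+)$. Then $\tilde g$ has the prescribed data along the whole arc, which proves Points 1 and 2. If $g>0$ on $\Omega$, then $\varphi>0$, and Point 3 holds when the support of $\chi$ is thin enough. ∎

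### 3.2. Even index is the only restriction

We consider, in dimension $r\ge3$, the program
$$
\min J(u)\quad\text{subject to}\quad g(u)\le0,\qquad |u|^2-R^2\le0,\tag{3.4}
$$
under the following assumptions.

- **(B1)** $J$ and $g$ are smooth, $J$ is strongly convex, and $g$ is bounded above.
- **(B2)** The unconstrained minimiser $u_J$ of $J$ lies in $\{g>0,\ |u|<R\}$. The connected component of this set that contains $u_J$ is denoted by $O$.

Changing $g$ on a compact subset of $O$, while keeping it positive there, does not affect the feasible set, the KKT points or their indices. It affects only the way in which the obstacle grows.

**Proposition 3.2.** *Under (B1) and (B2), let $u^\star\in\partial O$, with $|u^\star|<R$, be a nondegenerate KKT point of (3.4).*

1. *Suppose that its index is even. Then there is a smooth $\tilde g$, positive on $O$ and equal to $g$ outside a compact subset of $O$, with the following property. Let $\mathcal A$ be any compact set of parameters with $b,c>0$ and $|u^0|^2<R^2+b_2$. For all sufficiently large $\kappa$, the family*
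$$
G_1(\lambda,u)=\tilde g(u)-\kappa(1-\lambda),\qquad G_2(\lambda,u)=|u|^2-R^2
$$
*satisfies (A1)–(A3). For every regular $a\in\mathcal A$, condition (A4) holds along $\Gamma_a$, and $\Gamma_a$ converges to $u^\star$ with finite length.*
2. *Suppose that its index is odd. Then, for any $C^3$ family whose constraints at $\lambda=1$ agree with those of (3.4) near $u^\star$, no regular parameter has a curve that converges to $u^\star$.*

*Proof.* Point 2 is Lemma 2.4. We prove Point 1.

**Step 1: an arc from $u_J$ to $u^\star$.** Using a cutoff, we first change $g$ inside $O$ so that it is affine and positive near $u_J$, with gradient $w_0\ne0$. The solutions of $\nabla J(u)=-\mu w_0$, $0\le\mu\le\mu_0$, form a short arc that starts at $u_J$. For $\mu>0$ they are nondegenerate Lagrange points of $(J,g)$ of index zero. Let $A_-$ be the part with $\mu\ge\mu_0/2$, and let $\Omega$ be $O$ minus the part with $\mu\le\mu_0/2$.

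The point $u^\star$ is a nondegenerate Lagrange point of $(J,g)$, and $g$ decreases through zero along its Lagrange curve. Let $A_+$ be a short piece of this curve that ends at $u^\star$. Its other points lie in $O$.

Lemma 3.1, with $P=J$, yields $\tilde g$ and an arc $A\subset O\cup\{u^\star\}$ from $u_J$ to $u^\star$. Put
$$
\mathcal L:=\{u:\nabla J(u)+\mu\nabla\tilde g(u)=0\text{ for some }\mu\ge0\}.
$$
By regularity, $\mathcal L$ coincides near $A$ with $A$ together with a short continuation beyond $u^\star$, on which $\tilde g<0$. Hence $A$ has a compact neighbourhood $T\subset\{|u|<R\}$ such that:

- $\nabla\tilde g\ne0$ on $T$;
- $\tilde g<0$ on $\mathcal L\cap\partial T$;
- $u^\star$ is the only KKT point in $T$.

**Step 2: confinement.** Put $\lambda_1:=1-(1+\sup\tilde g)/\kappa$. For large $\kappa$, (A1)–(A3) hold, all $a\in\mathcal A$ are admissible, and $\sigma_1\ge1$ whenever $\lambda\le\lambda_1$. We claim that for large $\kappa$ and all $a\in\mathcal A$:

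(a) every zero with $\lambda=\lambda_1$ has $u\in\operatorname{int}T$;

(b) no zero with $\lambda\ge\lambda_1$ has $u\in\partial T$.

Consider a sequence of counterexamples with $\kappa\to\infty$. Then $\tau\to0$, and $u$ is bounded because $\sigma_2>0$. So the right-hand side of the equation in (2.2) tends to zero.

In case (a), (2.2) gives $\mu_1\to0$, and thus $\nabla J(u)+2\mu_2u\to0$. If $|u|\ge|u_J|$, then $u^\top(u-u_J)\ge0$. If $|u|<|u_J|$, then $\sigma_2\ge R^2-|u_J|^2$, so $\mu_2\to0$. Either way, $\nabla J(u)^\top(u-u_J)\le o(1)$. Strong convexity gives $u\to u_J\in\operatorname{int}T$, a contradiction.

In case (b), $\sigma_2$ is bounded below, so $\mu_2\to0$. The multiplier $\mu_1$ is bounded because $\nabla\tilde g\ne0$ on $T$. A subsequence therefore converges to some $\hat u\in\mathcal L\cap\partial T$, where $\tilde g(\hat u)<0$. Since $\sigma_1\ge-\tilde g(u)$, (2.2) gives $\mu_1\to0$. Thus $\hat u=u_J$, again a contradiction.

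**Step 3: convergence.** By Lemma 2.5 with $V=\mathbb R^r\setminus\operatorname{int}T$, we have $u\in T$ on the part of $\Gamma_a$ with $\lambda\ge\lambda_1$. On that part only $\sigma_1$ can tend to zero, and $\nabla\tilde g\ne0$. For $\lambda\le\lambda_1$ only $\sigma_2$ can tend to zero, and then $\nabla G_2\ne0$ in the limit. So (A4) holds along $\Gamma_a$.

By Lemma 2.3, the curve is bounded and $\lambda\to1$. Its only possible end point is $u^\star$ with its unique multiplier, so it converges. Lemma 2.4 gives finite length. ∎

## 4. Missing every local solution: Discrete-time optimal control

Proposition 3.2 leaves open whether parameters outside $\mathcal A$ lead to a local solution, and it verifies (A4) only along $\Gamma_a$. We now remove both reservations for the problem
$$
\mathrm{OCP}^\lambda:\quad
\begin{cases}
\displaystyle\min_{u\in\mathbb R^r}\ \ \tfrac12|u|^2+\tfrac12|x_1-x^{\mathrm{Target}}|^2,\\
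x_1=x_0+u,\qquad x_0=0,\\
g(x_1)-\kappa(1-\lambda)\le0,\\
|u|^2-1\le0,
\end{cases}\tag{4.1}
$$
with $x^{\mathrm{Target}}=(4,0,\dots,0)^\top$. As in the linear example of [6], the control bound is fixed and $\lambda$ enters the obstacle additively. For optimal control problems, [6] imposes the following assumptions.

- **(A1′)** All data are $C^3$.
- **(A2′)** The problem is feasible for $\lambda=1$.
- **(A3′)** The control sets are bounded.
- **(A4′)** The constraint functions are nondecreasing in $\lambda$.

### 4.1. Sets that no parameter can reach

Put $g_1:=g$ and $g_2:=|u|^2-1$, and let $J$ be any smooth cost. We call $(u,\mu)$ *stationary* if $\mu\ge0$ and
$$
\nabla J(u)+\mu_1\nabla g_1(u)+\mu_2\nabla g_2(u)=0.
$$
Neither feasibility nor complementarity is required. We consider compact sets $V\subset\mathbb R^r$ with three properties.

- **(V1)** $\nabla g_1$ and $\nabla g_2$ are linearly independent on $V$.
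- **(V2)** No stationary pair has $u\in\partial V$.
- **(V3)** Every stationary pair with $u\in V$ has $\mu_1>0$ and $\mu_2>0$.

**Lemma 4.1.** *Let $V$ be compact and satisfy (V1)–(V3). For all sufficiently large $\kappa$, no admissible parameter has an end point with $u\in\operatorname{int}V$.*

*Proof.* By (V1), approximately stationary pairs over $V$ have bounded multipliers. By compactness, (V2) and (V3), there are $\eta>0$ and $0<\mu_-<\mu_+$ such that, for $u\in V$ and $\mu\ge0$,
$$
\Big|\nabla J+\sum_i\mu_i\nabla g_i\Big|\le\eta\quad\Longrightarrow\quad u\notin\partial V\ \text{ and }\ \mu_1,\mu_2\in[\mu_-,\mu_+].\tag{4.2}
$$
Let $M$ bound $|u|$, $|g_1|$ and $|g_2|$ on $V$. Put
$$
t_1:=2\max\{M,\mu_+\},\qquad t_2:=49\,t_1\mu_+/\mu_-.
$$
The intervals $I(t):=[\mu_-t/4,\ 12\mu_+t]$ for $t=t_1$ and $t=t_2$ are disjoint. Take $\kappa\ge2t_2$ so large that
$$
2t_2\big(\sqrt{1+B}+M\big)/B\le\eta\qquad\text{for all }B\ge\kappa.\tag{4.3}
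$$

Now let $a$ be any admissible parameter. Put $B_1:=b_1+\kappa$ and $B_2:=b_2$, so that $\sigma_i=\tau B_i-g_i(u)$. Choose $j$ with $B:=B_j=\max\{B_1,B_2\}$. Then $B\ge\kappa$, and admissibility gives
$$
|u^0|^2<1+b_2\le1+B.
$$
Choose $t\in\{t_1,t_2\}$ with $c_j/B\notin I(t)$, and put $\lambda_1:=1-t/B\ge1/2$.

Consider a zero with $\lambda\ge\lambda_1$ and $u\in V$. By (4.3), the right-hand side of the equation in (2.2) has norm at most $\eta$. So (4.2) applies, and in particular $u\notin\partial V$.

Suppose that this zero has $\lambda=\lambda_1$. Then $\sigma_j=t-g_j(u)\in[t/2,2t]$ and $\mu_j\le\mu_+\le\sigma_j$. By (2.1),
$$
\tfrac14\mu_-t^2\le K(\mu_j,\sigma_j)=t\,c_j/B\le12\mu_+t^2.
$$
This says that $c_j/B\in I(t)$, contrary to the choice of $t$.

Lemma 2.5 now shows that $u\notin V$ on the part of $\Gamma_a$ with $\lambda\ge\lambda_1$. ∎

### 4.2. The main result

**Proposition 4.2.** *Let $\ell\ge1$ and $r\ge2\ell+2$. There is a smooth function $g:\mathbb R^r\to\mathbb R$ such that, for all sufficiently large $\kappa$, problem (4.1) has the following properties.*

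1. *Assumptions (A1)–(A6) and (A1′)–(A4′) hold for every admissible $a$. The problem $\mathrm{OCP}^1$ has finitely many KKT points, and all of them are nondegenerate.*
2. *There is a strict saddle $u^\star$ of index $2\ell$ that is the only possible end point, for every admissible $a$.*
3. *For every regular $a$, and thus for almost every admissible $a$, the curve $\Gamma_a$ has finite length and converges to $u^\star$.*

*Proof.* We build $g$ so that all KKT points except $u^\star$ lie inside a set to which Lemma 4.1 applies.

**Step 1: a family of functions.** Let $d:=r-2$. Choose a smooth $f:\mathbb R^d\to\mathbb R$ that equals $|v|^2/2$ outside a compact set, has only nondegenerate critical points, and has a critical point $v^\star$ of index $2\ell$. Such a function is obtained by gluing in a quadratic form and perturbing generically on a compact set.

Let $\chi$ be smooth, with $\chi(p)=0$ for $p\le1/3$ and $\chi(p)=1$ for $p\ge2/3$. On $\mathbb R\times\mathbb R^d$ consider
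$$
P(p,v):=p,\qquad h(p,v):=(1-\chi(p))\,|v|^2/2+\chi(p)f(v)-p.
$$
The arcs $A_-:=[0,\frac14]\times\{0\}$ and $A_+:=[\frac34,1]\times\{v^\star\}$ consist of nondegenerate Lagrange points of $(P,h)$, with indices $0$ and $2\ell$. Lemma 3.1, with $\Omega=(\frac15,\frac45)\times\mathbb R^d$, gives a function $\tilde h$ and an arc $A$ from $(0,0)$ to $(1,v^\star)$.

Put $f_p(v):=\tilde h(p,v)+p$. Then $f_0=|v|^2/2$ and $f_1=f$, and all $f_p$ equal $|v|^2/2$ outside one compact set. Hence
$$
\mathcal C:=\{(p,v)\in[0,1]\times\mathbb R^d:\nabla f_p(v)=0\}
$$
is compact. Near $A$ we have $\partial_p\tilde h<0$, so the points of $\mathcal C$ near $A$ are Lagrange points. By regularity, $A$ is open and closed in $\mathcal C$.

The remainder $\mathcal C\setminus A$ is therefore compact. It avoids $p=0$, and it contains $(1,v)$ for every critical point $v\ne v^\star$ of $f$. Choose a compact neighbourhood $\mathcal N$ of $\mathcal C\setminus A$ in $[0,1]\times\mathbb R^d$ that is disjoint from $A$ and from $\{p=0\}$. On the relative boundary of $\mathcal N$,
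$$
|\nabla f_p(v)|\ge\delta\quad\text{for some }\delta>0.\tag{4.4}
$$

**Step 2: the obstacle.** Write $u=(\xi,\zeta,y)\in\mathbb R\times\mathbb R\times\mathbb R^d$. Let $D$ be the closed disc with centre $(\frac45,\frac35)$ and radius $\frac15$ in the $(\xi,\zeta)$-plane. Let $\pi:\mathbb R^2\to[0,1]$ be smooth, supported in $\operatorname{int}D$, and equal to one near the centre. The function
$$
\Psi(\xi,\zeta,v):=f_{\pi(\xi,\zeta)}(v)-|v|^2/2
$$
is smooth and has compact support in $D\times\mathbb R^d$.

Let $\omega$ be smooth and bounded above, with $\omega'<0$ everywhere and $\omega(\zeta)=\frac9{25}-\zeta^2$ for $\zeta\ge\frac14$. For a small $\varepsilon>0$, define
$$
g(u):=\omega(\zeta)+2\varepsilon^2\,\Psi(\xi,\zeta,y/\varepsilon).
$$
We write $v=y/\varepsilon$. All $O(\cdot)$ terms below refer to $\varepsilon\to0$ and are uniform.

Let $(u,\mu)$ be stationary with $\zeta\ge\frac14$. Put $\nu:=2(1+\mu_2)$ and $\theta:=1-\varepsilon^2\Psi_\zeta/\zeta=1+O(\varepsilon^2)$. Since $\nabla J=2u-x^{\mathrm{Target}}$, the $\zeta$-, $\xi$- and $y$-components of the stationarity equation are equivalent to
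$$
\nu=2\mu_1\theta,\qquad \nu\big(\xi+\varepsilon^2\Psi_\xi/\theta\big)=4,\qquad \theta v+\nabla_v\Psi=0.\tag{4.5}
$$
For small $\varepsilon$ this has three consequences.

(i) $\mu_1>0$, because $\nu\ge2$.

(ii) $\xi\ge-O(\varepsilon^2)$. If $\xi\le1$, then $\nu\ge4-O(\varepsilon^2)$, so $\mu_2>0$.

(iii) $v=O(1)$ and $\nabla f_{\pi(\xi,\zeta)}(v)=(1-\theta)v=O(\varepsilon^2)$.

**Step 3: the KKT points.** A feasible point has $\zeta\ge\frac35-O(\varepsilon^2)$ and $\xi\le1$. By (i) and (ii), both constraints are active at every KKT point. Together with (ii) and (iii), this gives
$$
\zeta=\tfrac35+O(\varepsilon^2),\qquad y=O(\varepsilon),\qquad \xi=\tfrac45+O(\varepsilon^2).
$$
Near such points $\pi=1$, so $\Psi_\xi=\Psi_\zeta=0$ and $\theta=1$. The set on which both constraints are active is parametrised there by $v$, through
$$
\zeta^2+|y|^2=\tfrac9{25}+2\varepsilon^2f(v),\qquad \xi^2=\tfrac{16}{25}-2\varepsilon^2f(v).
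$$
By (4.5), the KKT points correspond exactly to the critical points of $f$. Their multipliers are $\mu_1=2/\xi$ and $\mu_2=2/\xi-1$, which are positive.

On the active set, the cost is
$$
J=9-4\xi=9-4\sqrt{\tfrac{16}{25}-2\varepsilon^2f(v)}.
$$
This is a function of $f(v)$ with positive derivative. The active gradients are independent, as Step 4 shows. So every KKT point is nondegenerate and has the same index as the corresponding critical point of $f$. Let $u^\star$ be the KKT point that corresponds to $v^\star$.

**Step 4: the assumptions.** For small $\varepsilon$ we have $\partial_\zeta g<0$ everywhere. If $(\xi,\zeta)\in D$, the first two components of $\nabla g$ and $u$ form a matrix with determinant $2\xi\zeta+O(\varepsilon^2)>0$. So $\nabla g_1$ and $\nabla g_2$ are linearly independent there.

If $(\xi,\zeta)\notin D$, then $\nabla g=(0,\omega'(\zeta),0)$. This is a negative multiple of $u$ only if $u=(0,\zeta,0)$ with $\zeta>0$. At such a point, $g_1\ge0$ requires $\zeta\le\frac35$, whereas $g_2\ge0$ requires $\zeta\ge1$.

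Thus, at every $u\in\mathbb R^r$, the gradients $\nabla g_i$ with $g_i(u)\ge0$ are positively independent. Since $\sigma_i=0$ implies $g_i(u)\ge0$, this proves (A4) for every $a$. It also gives the Mangasarian–Fromovitz condition on the feasible set, which is (A5).

Assumption (A6) holds at every KKT point, by the determinant computation in Lemma 2.4. Assumption (A2) holds for $\kappa\ge\sup g$. The point $(0,\frac45,0)$ is feasible, and the remaining assumptions are immediate. This proves Point 1.

**Step 5: the end point.** Put
$$
V:=\{(\xi,\zeta,\varepsilon v):(\pi(\xi,\zeta),v)\in\mathcal N\}.
$$
Since $\mathcal N$ avoids $p=0$, this set is compact and lies over $D$. Step 4 gives (V1), and (i) and (ii) give (V3). The continuous map $u\mapsto(\pi(\xi,\zeta),v)$ sends $\partial V$ into the relative boundary of $\mathcal N$. So (4.4) and (iii) give (V2) for small $\varepsilon$. We now fix $\varepsilon$.

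By Steps 1 and 3, every KKT point other than $u^\star$ lies in $\operatorname{int}V$. Lemma 4.1 proves Point 2. For regular $a$, Lemma 2.3 shows that $\Gamma_a$ is bounded with $\lambda\to1$, so it converges to its only possible end point. Lemma 2.4 completes the proof of Point 3. ∎

### Comments on the main result, Proposition 4.2

*Stability.* Add to $J$ and $g$ smooth functions that are supported in $\{|u|\le2\}$ and sufficiently small in $C^2$. Conditions (V1)–(V3) and the positive independence in Step 4 persist by compactness. The KKT points move only slightly and keep their number and indices, because they are nondegenerate and a constraint qualification holds on the compact feasible set. So the proposition holds for each perturbed problem, and a genericity assumption on the data would not help.

*Longer horizons.* Take the dynamics $x_{k+1}=u_k$, the cost $\sum_{k=0}^{N-1}J(u_k)$, and the constraints of (4.1) at every stage. The homotopy then consists of $N$ copies of the one-step homotopy, which share only $\lambda$. The projection of $\Gamma_a$ to each stage is connected and contains that stage's starting point. Hence the only possible end point is $(u^\star,\dots,u^\star)$, which has index $2\ell N$.

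*The loss in cost.* For the quadratic cost in (4.1), the gap between $J(u^\star)$ and the optimal value $J_{\min}$ is of order $\varepsilon^2$. Replace $J$ by $\Phi\circ J$, where $\Phi$ is smooth and convex, equals the identity up to $J_{\min}$, and is steep afterwards. The new cost is strongly convex. The stationary pairs change only by a positive rescaling of the multipliers, and the indices are unchanged. So the proposition still holds, and the ratio of the returned cost to the optimal cost can be made arbitrarily large.

## 5. Examples

### 5.1. The far side of a ball

Let $r=3$, $e_1=(1,0,0)^\top$ and $0<\delta<1$. In (3.4) take
$$
J(u)=\tfrac12|u-(1+\delta)e_1|^2,\qquad g(u)=1-|u-2e_1|^2,\qquad R=4.
$$
This is a single step towards a target that lies just inside a spherical obstacle. There are two KKT points. The near point $e_1$ is the solution, with cost $\delta^2/2$. The far point $3e_1$ has cost $(2-\delta)^2/2$ and multiplier $1-\delta/2$. The Hessian of the Lagrangian there is $(\delta-1)I$, so its index is two.

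By Proposition 3.2, the same ball can be grown so that almost every parameter in any given compact set leads to the far point.

### 5.2. Dimensions one and two

Let $J$ be strongly convex and $r\le2$. A nondegenerate KKT point without active constraints has index zero, and any other has index at most $r-1\le1$. By Lemma 2.4, a regular curve that converges to a nondegenerate KKT point therefore converges to a local solution. So the dimension in Section 5.1 is the smallest in which a strongly convex cost can lead to a strict saddle.

## 6. Conclusion

The assumptions of [6] guarantee that the zero curve reaches a KKT point, and a nondegenerate end point has even index. In the setting of Proposition 3.2, every KKT point of even index can be enforced on compact parameter sets. In the problem of Proposition 4.2, no admissible parameter reaches a local solution. A solver based on this homotopy therefore needs a second-order test at its end point, and when the test fails it needs a remedy other than drawing new parameters.

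Our obstacles grow in specially designed ways. We have not shown that saddle end points occur for the concentrically growing planar discs in the numerical examples of [6]. We also do not know whether failure for all admissible parameters is possible with a strongly convex cost in dimension three.
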